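\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Pm}{P_{\min}}

\begin{document}
\title{\textbf{Repeated Distributed Bayesian Detection with Persistent Byzantines}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a network of $N$ identical 1-bit sensors that is used for $T$ independent Bayesian tests, with the same nodes, a fraction $\alpha<1$ on average, being Byzantine throughout. The fusion center (FC) remembers all reports but is never told the truth. The Byzantines may share secret randomness, know the entire past and change their strategies at will, but in the current round each sees only its own local decision. In a single test, $\alpha=1/2$ blinds the FC. We show that, as $N,T\to\infty$, this remains true only when the local detection and false alarm probabilities satisfy $P_d+P_f=1$. Otherwise no $\alpha<1$ blinds the FC, and the minimax error per round converges to the truncated Catalan series
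\[
\sum_{k=1}^{\lfloor 1/(2(1-\alpha))\rfloor}\frac1k\binom{2k-2}{k-1}(P_0P_1)^k,
\]
where $P_0,P_1$ are the priors. For Byzantines that see their own unquantized observations, we characterize when some local threshold gives the same guarantee. For $\alpha<1/2$, large $T$ and $N$ at least of order $(1-2\alpha)^{-2}\ln T$, we also find the minimax expected total number of errors, up to an additive constant that depends only on $P_d$ and $P_f$.
\end{abstract}

\section{Introduction}
In a parallel detection network, each node reduces its observation to one bit, and a fusion center (FC) combines the bits into a global decision. Compromised nodes, called Byzantines, may falsify their bits. The basic measure of vulnerability is the \emph{critical power}, the smallest fraction of Byzantines that leaves the FC no better off than with the priors alone. Kailkhura, Han, Brahma and Varshney~\cite{KHBV} showed that it is $1/2$ when each Byzantine acts on its own local decision, whatever the quality of the sensors.

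That result concerns one test. A deployed network performs many, and a captured node stays captured. Indeed, \cite{KHBV} remarks that the FC could learn the fraction of Byzantines by watching the reports over time. An attacker that expects to be watched, however, need not keep its strategy fixed. We therefore ask: \emph{does half of the network still blind an FC that has memory, when the Byzantines have memory too? If not, what error probability can they sustain?}

\subsection{Related Work}
Marano, Matta and Tong~\cite{MMT} analyzed a single test with Byzantines that know the hypothesis. Byzantines that rely on their own sensing were treated in~\cite{Rawat}, and in the Bayesian setting in~\cite{KHBV,KHBV2}. Several schemes exploit a window of reports. Reputation scores are used in~\cite{Rawat}, and the adaptive learning method of~\cite{Vempaty} can tolerate a Byzantine majority. Abrardo \emph{et al.}~\cite{Abrardo} derived the optimal fusion of a window and computed equilibria numerically for sensors with $P_d+P_f=1$. These schemes are designed for flipping probabilities that stay constant in time.

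Arbitrary behavior is allowed in robust statistics. Kane \emph{et al.}~\cite{Kane} estimate a sequence of means online from a fixed set of sensors, a sufficiently small fraction of which is malicious. Their total error either grows with $\log T$ or is independent of $T$ at the cost of exponentially many sensors. A malicious majority can imitate the honest nodes in several fictitious worlds, an idea familiar from arbitrarily varying channels~\cite{Hughes}. The usual remedies are to output a list of answers~\cite{CSV,DKS} or to consult some trusted data~\cite{SVC}. Our FC must give one answer per round and has no trusted data.

\subsection{Main Contributions}
Write $\Pm=\min\{P_0,P_1\}$, and let $P_{1,0}$ and $P_{0,1}$ be the probabilities with which a Byzantine flips a 0 and a 1. The benchmark is the following single-test result.

\begin{theorem}[\cite{KHBV}]\label{th:old}
If $\alpha\ge1/2$, every attack with $\alpha(P_{1,0}+P_{0,1})=1$ makes the error probability of the optimal fusion rule equal to $\Pm$.
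\end{theorem}

In the long run, the outcome depends instead on whether a Byzantine can make its report look exactly like an honest report under the \emph{opposite} hypothesis. We call this \emph{mirroring}. A Byzantine that sees only its local decision can mirror if and only if $P_d+P_f=1$. Table~\ref{tab:cases} lists the resulting scenarios.

\begin{table}[h]
\centering
\caption{Minimax error per round as $N,T\to\infty$}\label{tab:cases}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c}\hline
 & $\alpha<1/2$ & $1/2\le\alpha<1$\\\hline
Mirroring possible & $0$ & $\Pm$ (blind)\\
Mirroring impossible & $0$ & $\sum_{k=1}^{\lfloor 1/(2(1-\alpha))\rfloor}\frac1k\binom{2k-2}{k-1}(P_0P_1)^k<\Pm$\\\hline
\end{tabular}
\end{table}

Throughout, the hypotheses are independent across rounds, and the Byzantines do not exchange data within a round. Under these assumptions we prove three results.
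\begin{itemize}
\item We find the exact long-run error for every $\alpha<1$ and all priors, together with an optimal attack and an asymptotically optimal fusion rule (Theorems~\ref{th:main} and~\ref{th:count}).
\item If the Byzantines see their unquantized observations, whose two laws are mutually absolutely continuous, then some local threshold prevents long-run blinding for all $\alpha<1$ exactly when the region of operating points of the observation is asymmetric (Corollary~\ref{cor}).
\item For $\alpha<1/2$, long horizons and sufficiently large networks, we find the total number of errors up to a constant depending only on the sensors. Its leading term is $\frac1{2B}\ln\frac1{1-2\alpha}$, where $B$ is the Bhattacharyya distance of a local decision (Theorem~\ref{th:count}).
\end{itemize}

The setting nearest to ours is that of~\cite{Kane}. Our estimation task is more special, but we cover every $\alpha<1$, need only order $\ln T$ sensors, and obtain sharp answers. Some of our tools are borrowed. The decoy attack is the imitation argument of~\cite{Hughes,SVC}. The grouping of nodes adapts the multifilter of~\cite{DKS}, and the weighting of groups is the exponential weights method~\cite{CBL}. The telescoping in~\eqref{eq:key} is the usual way to compare positively dependent and independent variables~\cite{Rusch}. The new step is to show that, without mirroring, a sustained decoy cannot depend negatively on the truth, and to turn this into a test that the FC can run without ground truth.

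Section~\ref{sec:model} sets up the model. Section~\ref{sec:attack} presents the attacks, and Section~\ref{sec:fusion} gives the matching fusion rule. Section~\ref{sec:minority} counts the errors caused by a minority. Section~\ref{sec:end} closes with open questions.

\section{Repeated Detection in the Presence of Byzantines}\label{sec:model}
The true hypotheses $h_1,\dots,h_T\in\{0,1\}$ are i.i.d.\ with $P(h_t=b)=P_b>0$. Given the hypotheses, all observations are independent, and those of round $t$ have a common law determined by $h_t$. Before the first round, each of the $N$ nodes independently becomes Byzantine with probability $\alpha\in[0,1)$. The set $G$ of honest nodes never changes.

\subsection{Behavior of the Nodes}
In round $t$, node $i$ forms a local decision and sends a bit $u_{i,t}$. An honest node sends its decision, which is 1 with probability $p_{h_t}$, where
\[
0<p_0=P_f<p_1=P_d<1,\qquad \Delta=p_1-p_0 .
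\]
For a binary string $g$, let $\bar g$ be its complement and $Q_g=\bigotimes_t\mathrm{Bernoulli}(p_{g_t})$.

The action of a Byzantine in a round is a pair $(q(0),q(1))$, where $q(b)$ is the probability of sending 1 if hypothesis $b$ holds. Flipping the local decision gives
\begin{equation}\label{eq:flip}
q(b)=P_{1,0}(1-p_b)+(1-P_{0,1})p_b .
\end{equation}
These pairs form a parallelogram $\cR_{\rm bit}$, which is the attack model of~\cite{KHBV}. It contains $(p_0,p_1)$ and every constant pair $(q,q)$. More generally, we let the Byzantines choose from any compact convex set $\cR$ with $\cR_{\rm bit}\subseteq\cR\subseteq[0,1]^2$.

The attacker has a secret random seed, independent of the hypotheses and observations. Let $\cF_{t-1}$ be generated by $G$, the seed and everything that happened before round $t$, including the past hypotheses. An \emph{attack} assigns to each Byzantine $i$ an $\cF_{t-1}$-measurable pair $(q_{i,t}(0),q_{i,t}(1))\in\cR$. For honest nodes we set $q_{i,t}(b)=p_b$. Given $\cF_{t-1}$ and $h_t$, the reports $u_{i,t}$ are independent with means $q_{i,t}(h_t)$.

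We say that the attacker \emph{can mirror} if $(p_1,p_0)\in\cR$. In~\eqref{eq:flip}, $q(1)-q(0)=-\Delta$ forces $P_{1,0}=P_{0,1}=1$, which gives the pair $(1-p_0,1-p_1)$. Hence
\begin{equation}\label{eq:mirror}
(p_1,p_0)\in\cR_{\rm bit}\iff P_d+P_f=1 .
\end{equation}

\subsection{Hypothesis Testing at the Fusion Center}
The FC knows $N$, $T$, $\alpha$, the priors, $p_0$, $p_1$ and $\cR$. It sees which node sent each report, and its decision $\hat h_t$ may use all reports up to round $t$. It never observes $G$, the seed or any hypothesis. The problem is to evaluate
\begin{equation}\tag{P1}
M(N,T)=\inf_{\text{fusion rules}}\ \sup_{\text{attacks}}\ \sum_{t=1}^T P(\hat h_t\ne h_t).
\end{equation}
Deciding from the priors gives $M(N,T)\le T\Pm$. The FC is \emph{blind in the long run} if $M(N,T)/T\to\Pm$ as $N,T\to\infty$.

\section{Attacking Strategies Against an FC with Memory}\label{sec:attack}
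Let $\phi(s)=\min\{s,1-s\}$, let $\xi_1,\xi_2,\dots$ be i.i.d.\ $\mathrm{Bernoulli}(P_1)$, and define
\[
L=\Big\lfloor\frac1{1-\alpha}\Big\rfloor,\qquad e_n=\E\,\phi\Big(\frac{\xi_1+\dots+\xi_n}{n}\Big).
\]
The Byzantines are numerous enough to stage $L-1$ copies of the honest population.

\begin{lemma}\label{lem:decoy}
For all $N$ and $T$, $M(N,T)\ge Te_L$.
\end{lemma}
\begin{proof}
Since $e_1=0$, assume $L\ge2$. Put $g^1=h$, and let the seed contain independent copies $g^2,\dots,g^L$ of the sequence $h$. Each Byzantine independently joins decoy $j$ with probability $(1-\alpha)/\alpha$, for $j=2,\dots,L$. This is possible because $L(1-\alpha)\le1$. A member of decoy $j$ sends 1 with probability $p_{g^j_t}$ in round $t$. The remaining Byzantines always send 0.

Given $g^1,\dots,g^L$, the report sequences of the nodes are i.i.d.\ with law
\[
(1-\alpha)\sum_{j=1}^LQ_{g^j}+\big(1-L(1-\alpha)\big)\delta_{0\cdots0}.
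\]
The joint law of the $g^j$ and the reports is therefore invariant under permutations of the $g^j$. Thus
$P(\hat h_t\ne g^1_t)=\frac1L\sum_jP(\hat h_t\ne g^j_t)\ge e_L$.
\end{proof}

This attack uses no knowledge of the past. Moreover, against any given rule, some fixed value of the seed does at least as well as a random one. The bound is thus achieved by independent Byzantines that follow a prearranged schedule of flipping probabilities.

\begin{lemma}\label{lem:catalan}
For every $n\ge1$,
\[
e_n=\sum_{k=1}^{\lfloor n/2\rfloor}\frac1k\binom{2k-2}{k-1}(P_0P_1)^k<\Pm .
\]
\end{lemma}
\begin{proof}
Let $n\ge2$ and condition on $\xi_1+\dots+\xi_n=k$. The average of the first $n-1$ variables is then $\frac{k-1}{n-1}$ or $\frac k{n-1}$, and it has mean $k/n$. The function $\phi$ is affine between these two values unless $n=2k$. In that case $\phi$ equals $\frac{k-1}{2k-1}$ at both, while $\phi(k/n)=1/2$. Hence $e_n=e_{n-1}$ for odd $n$, and
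\[
e_{2k}-e_{2k-1}=\binom{2k}{k}\frac{(P_0P_1)^k}{2(2k-1)}=\frac1k\binom{2k-2}{k-1}(P_0P_1)^k .
\]
These increments are positive, and $e_n\to\phi(P_1)=\Pm$ by the law of large numbers.
\end{proof}

For equal priors, the numbers $e_n$ coincide with Blinovsky's zero-rate thresholds for list decoding~\cite{Blin}. We next show that mirroring lets the attacker replace an independent decoy by an opposed one.

\begin{lemma}\label{lem:mirror}
If the attacker can mirror and $\alpha\ge1/2$, then $M(N,T)=T\Pm$ for all $N$ and $T$.
\end{lemma}
\begin{proof}
Suppose $P_1\le P_0$; the other case is symmetric. Form one decoy group as in Lemma~\ref{lem:decoy}. Independently in each round, with probability $P_1/P_0$ the group uses the pair $(p_1,p_0)$, and we put $g_t=1-h_t$. Otherwise it uses $(p_0,p_0)$, and we put $g_t=0$. Then $(h_t,g_t)$ equals $(0,1)$ and $(1,0)$ with probability $P_1$ each, and equals $(0,0)$ otherwise. The joint law of $h$, $g$ and the reports is invariant under exchanging $h$ and $g$. Hence $P(\hat h_t\ne h_t)\ge\frac12P(h_t\ne g_t)=P_1$.
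\end{proof}

\section{Optimal Fusion and the Long-Run Critical Power}\label{sec:fusion}
We now show that Lemma~\ref{lem:decoy} is asymptotically tight when mirroring is impossible. The FC first sorts the nodes into at most $L$ groups, and then combines the opinions of the groups.

\subsection{Grouping the Nodes}
The \emph{poll} of a set $A$ of nodes in round $t$ is $r_t(A)=|A|^{-1}\sum_{i\in A}u_{i,t}$. The \emph{bit} of $A$ is 1 if $r_t(A)>(p_0+p_1)/2$, and 0 otherwise.

\begin{lemma}\label{lem:pools}
Fix $0<\gamma<\rho<1$ and $0<\epsilon<1$. There are a constant $C_0=C_0(\rho,\gamma,\epsilon)$ and a procedure that maintains a family of disjoint sets of at least $\rho N$ nodes, called pools, with the following properties.
\begin{enumerate}
\item[(a)] Initially all nodes form one pool. The family used in round $t$ depends only on earlier reports, and it changes at most $C_0$ times.
\item[(b)] Let $T\ge2$ and $N\ge C_0\ln T$, and condition on any $G$ with $|G|\ge(\rho+\gamma)N$. With probability at least $1-1/T$, in every round some pool $A^*$ contains all but at most $\gamma N$ honest nodes, and $|r_t(A^*)-p_{h_t}|\le\epsilon$ in all but at most $C_0$ rounds.
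\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pools}.
\end{proof}

Since $|G|>2\gamma N$, the pool $A^*$ is unique in each round. We call it the \emph{honest pool}. The FC does not know which pool it is, and the attack of Lemma~\ref{lem:decoy} shows that it may never find out.

\subsection{Optimal Fusion Rule}
Assume $(p_1,p_0)\notin\cR$. Fix $0<\epsilon<\Delta/6$ such that the distance from $(p_1,p_0)$ to $\cR$ in the maximum norm exceeds $2\epsilon$. Since $1-\alpha>1/(L+1)$, we can also fix $\rho>1/(L+1)$ and $0<\gamma<\rho$ with $\rho+2\gamma\le1-\alpha$. The FC runs the procedure of Lemma~\ref{lem:pools}, so it has at most $L$ pools at any time.

Each pool is active or inactive. All pools are made active at the start and whenever the family changes. An \emph{epoch} is a maximal run of rounds with the same family and the same active pools. There are at most $C_1=(C_0+1)(L+1)$ epochs, and all counters below are reset at the start of each. If no pool is active, the FC decides 0. Otherwise, let $x=(x_1,\dots,x_n)$ be the bits of the active pools in round $t$. The FC takes three steps.

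\begin{enumerate}
\item \emph{Decide.} Let $D_j$ count the earlier rounds of the epoch in which the decision differed from the bit of pool $j$. Take weights $w_j\propto\exp(D_j/\sqrt T)$ with sum 1, and put $S_t=\sum_jw_jx_j$. Decide 1 if and only if $S_t>1/2$.
\item \emph{Score.} For each $j$, compute $Y_{j,t}=(x_j-P_1)\Gamma_j(x)$, where
\[
\Gamma_j(x)=\E_\xi\big[\phi(R_j)-\phi(R_j+w_j)\big],\qquad R_j=\sum_{i<j}w_i\xi_i+\sum_{i>j}w_ix_i .
\]
\item \emph{Test.} A poll is \emph{off scale} if it is farther than $\epsilon$ from both $p_0$ and $p_1$. Deactivate pool $j$ if, within the epoch, its poll has been off scale more than $C_0$ times or the sum of its scores is below $-\Theta$. Here $\Theta=C_2\sqrt{T\ln T}$, and $C_2$ is chosen below.
\end{enumerate}

Unlike a reputation scheme, this rule gives \emph{more} weight to the pools that it has overruled more often, because any of them may be the honest one.

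\begin{lemma}\label{lem:score}
Each $\Gamma_j$ is nondecreasing in every coordinate of $x$, $|\Gamma_j|\le1$, and
\begin{equation}\label{eq:key}
\phi(S_t)+\sum_{j=1}^nY_{j,t}\le e_L .
\end{equation}
\end{lemma}
\begin{proof}
The first two claims hold because $\phi$ is concave and 1-Lipschitz. Put
$\Phi_j=\E_\xi\,\phi(\sum_{i\le j}w_i\xi_i+\sum_{i>j}w_ix_i)$. Then
\[
\Phi_{j-1}=\E_\xi\phi(R_j)-x_j\Gamma_j(x),\qquad \Phi_j=\E_\xi\phi(R_j)-P_1\Gamma_j(x).
\]
So $\Phi_j-\Phi_{j-1}=Y_{j,t}$, and the left side of~\eqref{eq:key} equals $\Phi_n=\E\phi(\sum_iw_i\xi_i)$. Pad $w$ with zeros to length $L$. The last expectation is a concave symmetric function of $w$ on the simplex. It is therefore largest at the uniform weights, where it equals $e_L$.
\end{proof}

\begin{lemma}\label{lem:upper}
If the attacker cannot mirror, there is a constant $C$, independent of $N$ and $T$, such that
$M(N,T)\le Te_L+C\sqrt{T\ln T}$ whenever $T\ge2$ and $N\ge C\ln T$.
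\end{lemma}
\begin{proof}
Fix an attack. For a pool $A$ in use in round $t$, put $q_t(A,b)=|A|^{-1}\sum_{i\in A}q_{i,t}(b)$. The pair $(q_t(A,0),q_t(A,1))$ is $\cF_{t-1}$-measurable, and it lies in $\cR$ by convexity.

By Hoeffding's inequality, $|G|\ge(\rho+\gamma)N$ except with probability $e^{-2\gamma^2N}$. By the same inequality, applied given $\cF_{t-1}$ and $h_t$,
\begin{equation}\label{eq:conc}
|r_t(A)-q_t(A,h_t)|\le\epsilon\quad\text{for all $t$ and all pools $A$ in use,}
\end{equation}
except with probability $2LTe^{-2\epsilon^2\rho N}$. For large $C$, both probabilities are at most $1/T$. We argue on the intersection of these two events, the event in Lemma~\ref{lem:pools}(b), and two martingale events introduced below. Its complement has probability at most $5/T$, and so contributes at most 5 expected errors.

\emph{Step 1: In most rounds, the bits are nondecreasing functions of $h_t$.}
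Call round $t$ \emph{live} if $|G|\ge(\rho+\gamma)N$ and an honest pool exists and is active. Call a live round \emph{regular} if, for both $b=0$ and $b=1$,
\begin{itemize}
\item $q_t(A,b)$ is within $2\epsilon$ of $p_0$ or of $p_1$ for every active pool $A$, and
\item $q_t(A^*,b)$ is within $2\epsilon$ of $p_b$.
\end{itemize}
The other live rounds are \emph{irregular}. These properties are $\cF_{t-1}$-measurable.

In a regular round, define $\tau_{j}(b)\in\{0,1\}$ by $|q_t(A_j,b)-p_{\tau_j(b)}|\le2\epsilon$, where $A_j$ is the $j$th active pool. The case $\tau_j(0)=1$, $\tau_j(1)=0$ would put a point of $\cR$ within $2\epsilon$ of $(p_1,p_0)$. Hence $\tau(0)\le\tau(1)$ in every coordinate. By~\eqref{eq:conc} and $3\epsilon<\Delta/2$, the vector of bits is $x=\tau(h_t)$, and the bit of $A^*$ is $h_t$.

In an irregular round, let $b_t$ be the least $b$ that violates one of the two conditions. Call the round a \emph{hit} if $h_t=b_t$. By~\eqref{eq:conc}, in a hit either an active poll is off scale or $|r_t(A^*)-p_{h_t}|>\epsilon$. So there are at most $C_3=C_1L(C_0+1)+C_0$ hits. On the other hand, $h_t$ is independent of $\cF_{t-1}$, so an irregular round is a hit with conditional probability at least $\Pm$. By Azuma's inequality, except with probability $1/T$, the sum of the conditional hit probabilities exceeds the number of hits by at most $\sqrt{2T\ln T}$. The number $J$ of irregular rounds therefore satisfies
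\begin{equation}\label{eq:irr}
J\le\big(C_3+\sqrt{2T\ln T}\big)/\Pm .
\end{equation}

\emph{Step 2: The honest pool is never deactivated.}
Write $*$ for its index. Put $\tilde Y_t=(h_t-P_1)\Gamma_*(\tau(h_t))$ in regular rounds, and $\tilde Y_t=0$ in all other rounds. The weights and $\tau$ are $\cF_{t-1}$-measurable. In a regular round, Lemma~\ref{lem:score} thus gives
\[
\E[\tilde Y_t\mid\cF_{t-1}]=P_0P_1\big[\Gamma_*(\tau(1))-\Gamma_*(\tau(0))\big]\ge0 .
\]
Since $|\tilde Y_t|\le1$, the maximal Azuma--Hoeffding inequality shows that, except with probability $1/T$, all partial sums of $\tilde Y_t-\E[\tilde Y_t\mid\cF_{t-1}]$ have absolute value at most $\sqrt{2T\ln(2T)}$. By Step~1, $Y_{*,t}=\tilde Y_t$ in regular rounds. Over any interval of live rounds, it follows that
\[
\sum_tY_{*,t}\ge-2\sqrt{2T\ln(2T)}-J .
\]
The bound~\eqref{eq:irr} does not involve $C_2$, so we can choose $C_2$ to make the right side at least $-\Theta$. Also, the poll of the honest pool is off scale at most $C_0$ times. Thus, if the honest pool is active at the start of an epoch, it passes both tests throughout that epoch. By induction, every round is live.

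\emph{Step 3: Counting the errors.}
Consider an epoch of length $T'$. The scores of each active pool sum to at least $-\Theta-1$ over it, since the epoch ends as soon as a sum falls below $-\Theta$. By~\eqref{eq:key},
\[
\sum_t\phi(S_t)\le T'e_L+L(\Theta+1).
\]
In round $t$, the pools whose bits differ from $\hat h_t$ have total weight $\phi(S_t)$. By Hoeffding's lemma, $\ln\sum_j\exp(D_j/\sqrt T)$ then grows by at most $\phi(S_t)/\sqrt T+1/(8T)$. It starts from at most $\ln L$. At the end of the epoch we therefore have
\[
D_*\le T'e_L+L(\Theta+1)+\sqrt T\,(\ln L+1).
\]
The bit of the honest pool equals $h_t$ in all but at most $C_0$ rounds. Summing over at most $C_1$ epochs proves the lemma.
\end{proof}

Combining the attacks with this rule gives the main result.

\begin{theorem}\label{th:main}
Let $0\le\alpha<1$.
\begin{enumerate}
\item[(a)] If the attacker cannot mirror, then for all $N\ge1$ and $T\ge2$,
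\[
0\le\frac{M(N,T)}T-\sum_{k=1}^{\lfloor1/(2(1-\alpha))\rfloor}\frac1k\binom{2k-2}{k-1}(P_0P_1)^k\le C\Big(\sqrt{\frac{\ln T}T}+e^{-N/C}\Big),
\]
where $C$ depends only on $\alpha$, the priors, $P_f$, $P_d$ and $\cR$. In particular, the FC is not blind in the long run.
\item[(b)] If the attacker can mirror and $\alpha\ge1/2$, then $M(N,T)/T=\Pm$ for all $N$ and $T$.
\end{enumerate}
For Byzantines that see only their local decisions, (a) applies exactly when $P_d+P_f\ne1$.
\end{theorem}
\begin{proof}
Part (b) is Lemma~\ref{lem:mirror}, and the last sentence is~\eqref{eq:mirror}. By Lemma~\ref{lem:catalan}, the sum in (a) is $e_L<\Pm$. The lower bound is Lemma~\ref{lem:decoy}.

Let $C'$ be the constant of Lemma~\ref{lem:upper}, and put $T_1=\lfloor e^{N/C'}\rfloor$. If $T\le T_1$, that lemma gives the upper bound. If $T>T_1\ge4$, cut the horizon into blocks with lengths between $\lfloor T_1/2\rfloor$ and $T_1$, and restart the rule in each block. The proof of Lemma~\ref{lem:upper} applies to each block, with the earlier history included in $\cF_0$. The excess error per round is at most $C'\sqrt{(\ln T_1)/\lfloor T_1/2\rfloor}\le Ce^{-N/C}$ for large $C$. If $T_1<4$, then $N$ is bounded and it suffices to enlarge $C$.
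\end{proof}

Byzantines that control their thresholds were proposed as future work in~\cite{KHBV}. Such a node can apply any randomized test to its observation. Its region $\cR_{\rm obs}$ is the compact convex set of (false alarm, detection) pairs of all such tests.

\begin{corollary}\label{cor}
Let $\cR=\cR_{\rm obs}$, and let the two laws of an observation be distinct and mutually absolutely continuous. If $\cR_{\rm obs}$ is symmetric about the diagonal $q(0)=q(1)$, then $\alpha\ge1/2$ blinds the FC for every common local test with $P_f<P_d$. Otherwise, there is a deterministic local likelihood ratio test for which Theorem~\ref{th:main}(a) applies for every $\alpha<1$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{th:main}(b). If $\cR_{\rm obs}$ is not symmetric, then by convexity the reflection of some extreme point lies outside it. Complementing a test preserves $\cR_{\rm obs}$ and commutes with the reflection, so we may take this point above the diagonal. By the Neyman--Pearson lemma, it is a convex combination of the operating points of two deterministic likelihood ratio tests. Being extreme, it is one of them. Mutual absolute continuity gives $0<P_f<P_d<1$.
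\end{proof}

\subsection{Illustrative Examples}
Take $P_d=0.8$, $P_f=0.1$ and $(P_0,P_1)=(0.4,0.6)$, values used in~\cite{KHBV}. Table~\ref{tab:ex} compares a single test with the long run. Raising $\alpha$ from $1/2$ to just below $3/4$ gains the attacker nothing in the limit.

\begin{table}[h]
\centering
\caption{Error probability against a Byzantine majority}\label{tab:ex}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c|c}\hline
$\alpha$ & $[1/2,3/4)$ & $[3/4,5/6)$ & $[5/6,7/8)$ & $[7/8,9/10)$\\\hline
Single test (Theorem~\ref{th:old}) & 0.4 & 0.4 & 0.4 & 0.4\\
Long run (Theorem~\ref{th:main}) & 0.24 & 0.2976 & 0.3252 & 0.3418\\\hline
\end{tabular}
\end{table}

Now let the Byzantines see their observations. For a Gaussian mean shift, they can mirror any test by reflecting the observation about the midpoint of the means. For exponential observations with means 1 and 2, the likelihood ratio tests have $P_f=P_d^2$. Mirroring is possible exactly when $1-P_d^2\le\sqrt{1-P_d}$, that is, when $P_d\ge(\sqrt5-1)/2$. The test with likelihood ratio threshold 1 has $P_d=1/2$, so no $\alpha<1$ blinds it in the long run.

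\section{Total Number of Errors Caused by a Byzantine Minority}\label{sec:minority}
For $\alpha<1/2$ the sum in Theorem~\ref{th:main} is empty, and we can ask for the total number of errors. Mirroring plays no role in this section. Define
\[
\eta=1-2\alpha,\qquad B=-\ln\Big(\sqrt{p_0p_1}+\sqrt{(1-p_0)(1-p_1)}\Big),\qquad
\Omega(g)=\sum_x\min\{Q_g(x),Q_{\bar g}(x)\}.
\]
Appendix~\ref{app:overlap} gives constants $c_1,c_2>0$, depending only on $p_0$ and $p_1$, such that for $g\in\{0,1\}^k$,
\begin{equation}\label{eq:overlap}
\Omega(g)\le c_2\frac{e^{-kB}}{\sqrt k},\qquad\text{and}\qquad \Omega(g)\ge c_1\frac{e^{-kB}}{\sqrt k}\ \text{ if $g$ has $k/2$ ones.}
\end{equation}

\begin{lemma}\label{lem:countup}
Let $k^+$ be the least $k\ge1$ with $c_2e^{-kB}/\sqrt k\le\eta/16$. There is $C=C(p_0,p_1)$ such that $M(N,T)\le k^+/2+C$ whenever $T\ge2$ and $N\ge C\eta^{-2}\ln T$.
\end{lemma}
\begin{proof}
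Run the procedure of Lemma~\ref{lem:pools} with $\gamma=\Delta/20$, $\rho=1/2-\gamma$ and $\epsilon=\Delta/4$. There are at most two pools. While there is one, output its bit (if there is none, output 0). As soon as there are two, freeze them, and output their common bit whenever they agree. In the first $k^+$ rounds of disagreement, follow the two pools alternately. Then assign each node to the pool whose bits in those $k^+$ rounds give the node's own reports the larger likelihood, breaking ties arbitrarily. From then on, follow the pool to which more nodes were assigned.

For large $C$, each of the following events fails with probability at most $1/T$.
\begin{enumerate}
\item $|G|\ge(1/2+\eta/4)N$. The failure probability is at most $e^{-N\eta^2/8}$.
\item Given the first event, the conclusion of Lemma~\ref{lem:pools}(b) holds.
\item Given the first event, $|r_t(G)-p_{h_t}|\le\Delta/4$ for all $t$. The failure probability is at most $2Te^{-N\Delta^2/16}$.
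\item For every set $I$ of $k^+$ rounds, fewer than $\eta N/4$ honest nodes have reports on $I$ that are at least as likely under $\bar h_I$ as under $h_I$.
\end{enumerate}
For the last event, fix $G$, $h$ and $I$. Each honest node independently has the stated property with probability at most $\Omega(h_I)\le\eta/16$. The exponential Markov inequality bounds the failure probability for $I$ by $\exp((e-1)N\eta/16-N\eta/4)\le e^{-N\eta/8}$. There are at most $T^{k^+}$ sets $I$, and $k^+=O(1/\eta)$, so a union bound suffices.

Suppose all four events hold. At most $C_0$ errors occur before freezing. After freezing, the honest pool has at most $(1/2+\gamma)N$ nodes, so $|G\setminus A^*|\le\gamma N$ and $|A^*\setminus G|\le2\gamma N$. The uniform laws on $A^*$ and $G$ are then within $4\gamma$ in total variation. Hence $|r_t(A^*)-p_{h_t}|\le\Delta/5+\Delta/4<\Delta/2$, and the bit of $A^*$ is always correct. Alternation costs at most $\lceil k^+/2\rceil$ errors. By the first and fourth events, more than $N/2$ nodes are assigned to $A^*$, so no further error occurs. The failure events add at most 4 expected errors.
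\end{proof}

The matching attack keeps two versions of the past equally credible for as long as possible. Put $p=\min\{p_0,1-p_1\}$ and $\kappa=p\Delta$.

\begin{lemma}\label{lem:countlow}
Let $k\ge2$ be even with $c_1e^{-kB}/\sqrt k\ge4\eta/\kappa$. Then $M(N,T)\ge k/2-1$ for every $N$ and all $T\ge T_0(k,P_0)$.
\end{lemma}
\begin{proof}
Let $a=1010\cdots10\in\{0,1\}^k$. For $g\in\{a,\bar a\}$, define measures on $\{0,1\}^k$ by
\[
\nu=\frac{\eta}{\Omega(a)}\min\{Q_a,Q_{\bar a}\},\qquad \beta_g=(1-\alpha)Q_g-\nu ,
\]
and extend them to prefixes by marginalization. By~\eqref{eq:overlap}, $\nu\le(\kappa/4)Q_g$. Thus $\beta_g$ has total mass $\alpha$, and for each prefix $x$ we have $\beta_g(x)=(1-\alpha)Q_g(x)(1-\theta_x)$ with $0\le\theta_x\le\kappa/2$.

Let $x$ have length $j<k$, and put $c=g_{j+1}$ and $q_x=\beta_g(x1)/\beta_g(x)$. Then
\[
|q_x-p_c|\le\frac{|\theta_x-\theta_{x1}|}{1-\theta_x}\le\kappa .
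\]
A Byzantine with local decision $v$ can therefore send 1 with probability
\begin{equation}\label{eq:steer}
p_c+(q_x-p_c)\frac{v-p_c}{p_{1-c}-p_c}\in[0,1].
\end{equation}
Its report then has mean $p_c$ if $h_t=c$, and mean $q_x$ if $h_t=1-c$.

The attack is as follows. The seed chooses $g\in\{a,\bar a\}$ uniformly. Let $\delta=T^{-1/2}\le\Pm/2$. Certain rounds will be called \emph{forks}. Suppose $j<k$ forks have occurred, and put $c=g_{j+1}$. The seed \emph{arms} the next round with probability $\delta/P_{1-c}$. In an armed round each Byzantine uses~\eqref{eq:steer}, where $x$ is the string of its own reports in the earlier forks. The round is a fork if it is armed and $h_t=1-c$. In unarmed rounds, and after $k$ forks, the Byzantines behave honestly.

Let $Z_t=\star$ in a fork and $Z_t=h_t$ otherwise. Given $g$ and $Z$, the nodes are i.i.d. Outside the forks, their reports are independent $\mathrm{Bernoulli}(p_{Z_t})$ variables. On the forks the true hypotheses spell $\bar g$, so the reports of a node have law
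\[
(1-\alpha)Q_{\bar g}+\beta_g=(1-\alpha)(Q_a+Q_{\bar a})-\nu,
\]
or a marginal of it if fewer than $k$ forks occur. Hence the reports are independent of $g$ given $Z$.

Until the $k$th fork, $Z_t$ takes the values $\star$, $c$, $1-c$ with conditional probabilities $\delta$, $P_c$, $P_{1-c}-\delta$. The two values of $g$ give opposite values of $c$. The $\chi^2$ divergence between the two conditional laws is at most $3\delta^2/\Pm$, and the expected number of such rounds is at most $k/\delta$. By the chain rule and Pinsker's inequality, the two laws of $Z$ are within $\sqrt{3k\delta/\Pm}$ in total variation. By Markov's inequality, all $k$ forks occur except with probability $k/\sqrt T$. When they do, the errors of any decision sequence on the forks, counted under $g=a$ and under $g=\bar a$, add up to $k$. The expected number of errors is therefore at least
\[
\frac k2\Big(1-\frac k{\sqrt T}-\sqrt{3k\delta/\Pm}\Big),
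\]
which exceeds $k/2-1$ for large $T$.
\end{proof}

\begin{theorem}\label{th:count}
There is a constant $C$, depending only on $P_f$ and $P_d$, with the following property. For every $\alpha<1/2$, all $T\ge T_0(\alpha,P_0,P_f,P_d)$ and all $N\ge C(1-2\alpha)^{-2}\ln T$,
\[
\left|M(N,T)-\frac1{2B}\Big(\ln\frac1{1-2\alpha}-\frac12\ln\ln\frac e{1-2\alpha}\Big)\right|\le C .
\]
\end{theorem}
\begin{proof}
Put $k_0=\max\{1,\,B^{-1}(\ln(1/\eta)-\frac12\ln\ln(e/\eta))\}$. The ratio $k_0/\ln(e/\eta)$ is bounded above and away from zero, uniformly in $\eta\in(0,1]$. Hence $k_0B+\frac12\ln k_0=\ln(1/\eta)+O(1)$. The function $kB+\frac12\ln k$ has slope at least $B$, so $k^+\le k_0+O(1)$. For the same reason, either $k_0=O(1)$ or some even $k\ge k_0-O(1)$ meets the condition of Lemma~\ref{lem:countlow}. All implied constants depend only on $p_0$ and $p_1$. Now apply Lemmas~\ref{lem:countup} and~\ref{lem:countlow}.
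\end{proof}

Restarting the rule of Lemma~\ref{lem:countup} in blocks, as in the proof of Theorem~\ref{th:main}, gives $M(N,T)/T\to0$ for all $\alpha<1/2$. This completes Table~\ref{tab:cases}.

The attack of Lemma~\ref{lem:countlow} uses past hypotheses, but logarithmic growth does not require them. Suppose $n\le T$ and $\zeta=(p/2)^n\ge2\eta/\alpha$. Let the seed draw a decoy $g\in\{0,1\}^n$ from the prior. Let it also draw a zero-sum vector $\psi$ indexed by $\{0,1\}^n$, whose first $2^n-1$ entries are independent and uniform on $[-\zeta,\zeta]$. Since $Q_g\ge p^n$ pointwise, $Q_g+\psi$ is a probability law, and each Byzantine draws its first $n$ reports from it. On these rounds the nodes are i.i.d.\ from the random law $(1-\alpha)Q_h+\alpha Q_g+\alpha\psi$. Exchanging $h$ and $g$ translates this vector by at most $2\eta$ in $\ell_1$ norm, which changes its distribution by at most $\eta/(\alpha\zeta)\le1/2$ in total variation. As $h$ and $g$ differ in $2nP_0P_1$ places on average, every rule makes at least $nP_0P_1/2$ expected errors. Here $n$ can be taken of order $\ln(1/\eta)$ as $\eta\to0$.

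\subsection{Illustrative Example}
For $P_d=0.8$ and $P_f=0.1$ we have $e^{-B}=\sqrt{0.08}+\sqrt{0.18}=1/\sqrt2$. In the range of Theorem~\ref{th:count},
\[
M(N,T)=\log_2\frac1\eta-\frac12\log_2\ln\frac e\eta+O(1).
\]
To leading order, each halving of the honest margin $\eta$ gives the attacker one more wrong decision over the entire horizon.

\section{Conclusion and Future Work}\label{sec:end}
We determined the long-run minimax error of a 1-bit detection network whose Byzantines are persistent and do not share their current data. The critical power $1/2$ of a single test survives repetition exactly when a Byzantine can mirror an honest node. Otherwise, independent decoys are asymptotically the best attack, and the error is a partial sum of the Catalan series for $\Pm$.

Several questions remain. Our constant in Theorem~\ref{th:main}(a) diverges as $P_d+P_f\to1$, and the horizon that nearly symmetric sensors really need is unknown. The grouping procedure takes polynomial time for fixed parameters, but of high degree, so a practical version would be useful. We also do not know the sharp constant in Theorem~\ref{th:count} for Byzantines that never learn past hypotheses.

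\appendices
\section{Proof of Lemma~\ref{lem:pools}}\label{app:pools}
Put $m=\lfloor1/\rho\rfloor$, $d=\lceil4/(\epsilon\rho)\rceil$ and $\omega=\epsilon/(10(m+1))$. Choose an integer $K$ with $2e^{-2K\omega^2}\le\gamma/(2d)$.

\textbf{The procedure.} A \emph{probe} is a set $I$ of $K$ completed rounds together with signs $\sigma_t\in\{\pm1\}$, $t\in I$. It gives each node $i$ of a pool $A$ the value
\[
s_i=\frac1K\sum_{t\in I}\sigma_t\big(u_{i,t}-r_t(A)\big)\in[-1,1].
\]
These values sum to zero over $A$. Call $A$ \emph{splittable} if, for some probe, at least $\rho N$ of its nodes have $s_i\le-3\epsilon/4$.

To split $A$, take such a probe and divide $(-3\epsilon/4,-\epsilon/4]$ into $m+1$ equal half-open intervals. Since $(m+1)\rho>1$, one of them contains the values of fewer than $\rho N$ nodes. Let $z$ be its midpoint. Replace $A$ by $A^-=\{i\in A:s_i\le z\}$ and $A^+=A\setminus A^-$, discarding any part with fewer than $\rho N$ nodes. After each round, repeat this until no pool is splittable.

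\textbf{Proof of (a).} In a split, $|A^-|\ge\rho N$ and
$0=\sum_{i\in A}s_i\le-(\epsilon/4)|A^-|+|A^+|$. So each part is smaller than $A$ by at least $\epsilon\rho N/4$. Every pool therefore has depth less than $d$ in the tree of splits. Pools of equal depth are disjoint, so each depth has at most $m$ of them. Hence there are at most $md$ splits.

\textbf{Proof of (b).} Condition on $G$ and $h$. Call an honest node \emph{typical} for a probe if
\[
\Big|\frac1K\sum_{t\in I}\sigma_t(u_{i,t}-p_{h_t})\Big|\le\omega .
\]
For a fixed probe, the honest nodes are atypical independently, each with probability at most $\gamma/(2d)$. By Hoeffding's inequality and a union bound, every probe has at most $\gamma N/d$ atypical honest nodes, except with probability $(2T)^K\exp(-\gamma^2N/(2d^2))$. This is at most $1/T$ when $C_0$ is large. Assume that the event holds.

We show by induction that, throughout the procedure, some pool of depth $j<d$ misses at most $j\gamma N/d$ honest nodes. This is true initially. For any probe, such a pool contains at least $|G|-\gamma N\ge\rho N$ typical honest nodes, and their values differ from one another by at most $2\omega$. Suppose the pool is split and these nodes fall on both sides of $z$. Then all their values are within $2\omega<\epsilon/(4(m+1))$ of $z$. They thus lie in the chosen interval, which contradicts its choice. So they all enter the same part. That part is kept, and it misses at most $(j+1)\gamma N/d$ honest nodes. This gives the honest pool $A^*$.

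Finally, suppose the same pool $A^*$ has been in use in $K$ rounds with $|r_t(A^*)-p_{h_t}|>\epsilon$. Take these rounds as $I$, with $\sigma_t$ the sign of $r_t(A^*)-p_{h_t}$. Every typical honest member then has $s_i<\omega-\epsilon\le-3\epsilon/4$, so $A^*$ is split before the next round. There are at most $d$ successive honest pools, and hence at most $Kd$ such rounds. Taking also $C_0\ge\max\{md,Kd\}$ finishes the proof.

\section{Proof of the Bounds in~\eqref{eq:overlap}}\label{app:overlap}
Let $X_1,\dots,X_k$ be i.i.d.\ $\mathrm{Bernoulli}(e^B\sqrt{p_0p_1})$. Then $\sqrt{Q_g(x)Q_{\bar g}(x)}=e^{-kB}P(X=x)$, so
\[
\Omega(g)=e^{-kB}\,\E\,e^{-|\Lambda|/2},\qquad \Lambda=\ln\frac{Q_g(X)}{Q_{\bar g}(X)}=\ell\,(U-V)+\lambda_g .
\]
Here $\ell=\ln\frac{p_1(1-p_0)}{p_0(1-p_1)}>0$, $U=\sum_{t:g_t=1}X_t$ and $V=\sum_{t:g_t=0}X_t$. The constant $\lambda_g$ vanishes when $g$ has $k/2$ ones.

One of the independent binomials $U,V$ has at least $k/2$ trials, so every atom of $U-V$ is $O(k^{-1/2})$. Also, $\sum_{n\in\mathbb Z}e^{-|\ell n+\lambda_g|/2}\le2/(1-e^{-\ell/2})$. This gives the upper bound.

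If $g$ has $k/2$ ones, then $U$ and $V$ are i.i.d.\ and $\E e^{-|\Lambda|/2}\ge P(U=V)=\sum_nP(U=n)^2$. By Chebyshev's inequality, $U$ has at least half of its mass on $O(\sqrt k)$ integers. The Cauchy--Schwarz inequality then gives the lower bound.

\end{document}
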